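# Data Interpolating Prediction: Sharp Complexity Bounds for Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Interpolating Prediction (DIP) averages a classifier over interpolations between its input and other samples. Shimada et al. (2019) showed that, on centered data, this multiplies a norm-based Rademacher bound by $\sqrt{C_\lambda}$, where $C_\lambda=\mathbb E[\lambda^2+(1-\lambda)^2]$. Their argument only uses the fact that mixed inputs are shorter. We obtain a second gain from the fact that each mixed input is shared by its parents. Under the same assumptions, we determine the best asymptotic constant to within $0.4\%$ for every prior on $(0,1)$, and exactly for every symmetric prior. For the Mixup prior, $\sqrt{C_\lambda}$ is replaced by at most $1.035\,C_\lambda$, apart from an unavoidable term for the mean output. When $k$ samples are mixed, the factor improves from order $k^{-1/2}$ to order $k^{-1}$, with the optimal universal constant.

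## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of samples. DIP (Shimada et al., 2019) moves the mixing into the predictor, so that its effect can be measured by the complexity of a function class. The main theorem of that paper bounds this complexity for any base class with a norm-based Rademacher bound.

Later analyses concern particular models. Kimura (2021) studies linear classes, and networks evaluated at the mean of the mixed inputs. Carratino et al. (2022) describe Mixup as shrinkage followed by a random perturbation. Zhang et al. (2021) bound the complexity of classes constrained by a quadratic approximation of the Mixup regularizer. For general classes, the usual tool is to exchange an average and a supremum, as Chen et al. (2020) also do for group augmentation. To our knowledge, the bound of Shimada et al. is still the best one under their assumptions.

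This exchange lets the classifier use a mixed point for one parent at a time. In fact, a point between $x_i$ and $x_j$ enters the predictions at both, and one value has to serve two independent random signs. We quantify this constraint and obtain three results.

- We improve the bound of Shimada et al. with no additional assumption (Theorem 1).
- For mixtures of $k$ samples, we obtain an improvement of order $\sqrt k$ (Theorem 2).
- We construct classes showing that the first bound is optimal up to a factor $1.004$, and that the constants in the second are optimal (Theorems 3 and 4).

The lower bound rests on an inequality for Boolean functions that is an equality for every odd majority. We also explain when the improved complexity controls the generalization gap.

## 2 Proposed Bounds

### 2.1 Data Interpolating Prediction

Fix $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i$, mean $\bar x$ and variance $v^2=\frac1n\sum_i\|x_i-\bar x\|^2$. Let $\mathcal H$ be a class of real-valued functions, and let $p$ be a distribution on $[0,1]$. The DIP class $\mathcal F$ consists of the functions

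$$f_h(x)=\mathbb E_{\lambda\sim p}\,\frac1n\sum_{j=1}^n h\big(\lambda x+(1-\lambda)x_j\big),\qquad h\in\mathcal H.$$

We assume throughout that these expectations exist and that suprema are measurable. The letters $\epsilon$ and $\sigma$ denote vectors of independent uniform signs, and $\widehat{\mathfrak R}_n(\mathcal F)=\mathbb E\sup_f\frac1n\sum_i\epsilon_if(x_i)$. The loss $\ell$ is $\rho$-Lipschitz in its first argument.

The assumption on the base class is

$$\mathbb E\sup_{h\in\mathcal H}\sum_{t=1}^m\sigma_th(z_t)\le C_{\mathcal H}\Big(\sum_{t=1}^m\|z_t\|^2\Big)^{1/2}\quad\text{for all }z_1,\dots,z_m. \tag{H$_m$}$$

Shimada et al. assume $(\mathrm H_n)$ and apply it to mixed points. Padding with zeros and using Jensen's inequality shows that $(\mathrm H_n)$ implies $(\mathrm H_m)$ for $m\le n$. Norm-bounded linear classes satisfy it for every $m$, as do bias-free ReLU networks with bounded Frobenius norms (Golowich et al., 2018).

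Write $z_{ij}=z_{ij}^\lambda=\lambda x_i+(1-\lambda)x_j$ and

$$s(\lambda)^2=\frac1{n^2}\sum_{i,j}\|z_{ij}\|^2=\big(\lambda^2+(1-\lambda)^2\big)v^2+\|\bar x\|^2 .$$

In this notation, their theorem is

$$\widehat{\mathfrak R}_n(\ell\circ\mathcal F)\le\rho B_0,\qquad B_0=\frac{C_{\mathcal H}}{\sqrt n}\sqrt{\mathbb E\,s(\lambda)^2}=\frac{C_{\mathcal H}}{\sqrt n}\sqrt{C_\lambda v^2+\|\bar x\|^2}. \tag{1}$$

Averaging cannot shrink a constant function. We therefore keep track of the *offset*

$$\Delta(\lambda)=\frac12\sup_{h,h'\in\mathcal H}\frac1{n^2}\sum_{i,j}\big(h(z_{ij})-h'(z_{ij})\big).$$

Condition $(\mathrm H_1)$ gives $|h(z)-h'(z)|\le2C_{\mathcal H}\|z\|$, so $\Delta\le C_{\mathcal H}s$ always holds. If $|h|\le M$ for all $h$, then also $\Delta\le M$, however large $C_{\mathcal H}$ is. For linear classes on centered data, $\Delta=0$.

### 2.2 From Label-Preserving to Label-Mixing

Let $\nu$ be the average of the laws of $\lambda$ and $1-\lambda$ under $p$. Put $r=\frac12\,dp/d\nu$, choosing a version with $r(\lambda)+r(1-\lambda)=1$. Exchanging $(i,j,\lambda)$ with $(j,i,1-\lambda)$ gives

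$$\frac1n\sum_i\epsilon_if_h(x_i)=\mathbb E_{\lambda\sim\nu}\frac1{n^2}\sum_{i,j}\big(r\epsilon_i+(1-r)\epsilon_j\big)h(z_{ij}). \tag{2}$$

This is the identity of Huszár (2017), written for a general prior. For the Mixup prior $p=\mathrm{Beta}(\alpha+1,\alpha)$, we have $\nu=\mathrm{Beta}(\alpha,\alpha)$ and $r(\lambda)=\lambda$. For a symmetric prior, $r=1/2$.

### 2.3 Sharp Bound on the Rademacher Complexity

For odd $D$, let $\mu_D=\mathbb E|\sigma_1+\dots+\sigma_D|/D$. Thus $\mu_1=1$ and $\mu_{D+2}=\mu_DD/(D+1)$. Define

$$\mathcal K=\Big\{(a,b):\ \max\big(|a|+\mu_D|b|,\ |b|+\mu_D|a|\big)\le\sqrt{1+1/D}\ \text{ for all odd }D\Big\},$$

$$\theta(\lambda)=\max_{(a,b)\in\mathcal K}\big(r(\lambda)a+(1-r(\lambda))b\big).$$

The set $\mathcal K$ contains the unit disk because $\mu_D^2\le1/D$. Letting $D\to\infty$ shows that $\mathcal K\subset[-1,1]^2$. In the sector $a>b>0$, the constraint $a\le1$ and those for $D=5,3,1$ meet at approximately $(1,0.2545)$, $(0.9177,0.4740)$ and $(0.8952,0.5190)$. These vertices have norm below $1.035$. Hence

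$$\sqrt{r^2+(1-r)^2}\le\theta\le\min\Big\{1,\ 1.035\sqrt{r^2+(1-r)^2}\Big\}. \tag{3}$$

The constraint $D=1$ also gives $\theta<1$ when $0<r<1$, and $\theta=1/\sqrt2$ when $r=1/2$.

**Theorem 1.** *Suppose that $\mathcal H$ satisfies $(\mathrm H_n)$. For an absolute constant $K$,*

$$\widehat{\mathfrak R}_n(\ell\circ\mathcal F)\le(1+Kn^{-1/3})\,\rho B,\qquad B=\frac1{\sqrt n}\,\mathbb E_{\lambda\sim p}\Big[\theta\,C_{\mathcal H}s+(1-\theta)\sqrt{2/\pi}\,\Delta\Big].$$

The proof is in Appendix A. Since $\Delta\le C_{\mathcal H}s$, we always have $B\le B_0$. If $0<r<1$ with positive probability, as for every beta prior, then $B/B_0$ is at most a constant smaller than one that depends only on $p$. Theorem 1 then improves (1) for all large $n$, uniformly over datasets and classes.

For example, take $p=\mathrm{Beta}(\alpha+1,\alpha)$ and $|h|\le M$. By (3) and the Cauchy–Schwarz inequality,

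$$B\le1.035\sqrt{C_\lambda}\,B_0+\frac{0.24\,M}{\sqrt n},\qquad C_\lambda=\frac{\alpha+1}{2\alpha+1}.$$

On centered data, the first term is $1.035\,C_\lambda C_{\mathcal H}v/\sqrt n$.

### 2.4 Mixing More Than Two Samples

Mixtures of many samples are also used in practice (Venkataramanan et al., 2023). Let $w$ be an exchangeable random probability vector in $\mathbb R^k$. Let $I_1,\dots,I_k$ be independent uniform indices, and put $z_I=\sum_lw_lx_{I_l}$. The label-preserving predictor is

$$f_h(x)=\mathbb E\Big[kw_1\,h\Big(w_1x+\sum_{l\ge2}w_lx_{I_l}\Big)\Big].$$

Call this class $\mathcal F_k$. For $w\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, it uses weights from $\mathrm{Dirichlet}(\alpha+1,\alpha,\dots,\alpha)$, and $k=2$ recovers the Mixup prior.

Put $s(w)^2=\|w\|^2v^2+\|\bar x\|^2$ and $\Delta(w)=\frac12\sup_{h,h'}\mathbb E_I[h(z_I)-h'(z_I)]$. Let $\widehat{\mathfrak G}_n$ be the Gaussian complexity, defined with standard normal variables in place of signs.

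**Theorem 2.** *Suppose that $\mathcal H$ satisfies $(\mathrm H_m)$ for every $m$, and let*

$$B_k=\frac1{\sqrt n}\,\mathbb E_w\Big[\|w\|\,C_{\mathcal H}s+(1-\|w\|)\sqrt{2/\pi}\,\Delta\Big].$$

*Then, for all $n$ and $k$,*

$$\widehat{\mathfrak G}_n(\mathcal F_k)\le B_k,\qquad\widehat{\mathfrak R}_n(\ell\circ\mathcal F_k)\le\sqrt{\pi/2}\,\rho B_k.$$

The proof is in Appendix B. Let $C_w=\mathbb E\|w\|^2$, which equals $(\alpha+1)/(k\alpha+1)$ for Dirichlet weights. On centered data, the argument behind (1) gives $\rho\sqrt{C_w}\,C_{\mathcal H}v/\sqrt n$. If $|h|\le M$, Theorem 2 gives

$$\widehat{\mathfrak R}_n(\ell\circ\mathcal F_k)\le\frac\rho{\sqrt n}\Big(\sqrt{\pi/2}\,C_wC_{\mathcal H}v+M\Big).$$

A linear function is multiplied by exactly $C_w$ on such data. Thus, up to the offset and a constant, every class obeys the bound of the linear class.

## 3 Tightness on Simplex Datasets

We test the bounds on the vertices of a regular simplex,

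$$x_i=\|\bar x\|\,e_0+v\sqrt{\tfrac n{n-1}}\Big(e_i-\frac1n\sum_{j=1}^ne_j\Big)\in\mathbb R^{n+1}, \tag{4}$$

where $v>0$ and $\|\bar x\|\ge0$ are prescribed. The loss $\ell(t,y)=\rho t$ multiplies complexity by exactly $\rho$, so we omit the loss.

**Theorem 3.** *Fix a prior $p$ on $(0,1)$, a constant $C_{\mathcal H}>0$ and $\beta\in[0,1]$. On the datasets (4), there are classes satisfying $(\mathrm H_m)$ for every $m$, with $\Delta=(\beta+o(1))C_{\mathcal H}s$, such that*

$$\liminf_{n\to\infty}\ \widehat{\mathfrak R}_n(\mathcal F)/B\ \ge\ 1/1.004 .$$

*If $r\in\{0,\frac12,1\}$ almost surely, the right-hand side can be replaced by $1$. This includes every symmetric prior and every deterministic $\lambda$.*

**Theorem 4.** *Take the datasets (4) with $\bar x=0$.*

*(a) For every law of $w$, the linear class satisfies $\widehat{\mathfrak G}_n(\mathcal F_k)/B_k\to1$ as $n\to\infty$.*

*(b) The factor $\sqrt{\pi/2}$ in Theorem 2 cannot be replaced by a smaller constant valid for all $n$ and $k$.*

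The proofs are in Appendices C and D. Table 1 compares the resulting constants.

**Table 1.** Coefficient of $\rho C_{\mathcal H}v/\sqrt n$ for centered data, large $n$ and negligible offset.

| Mixing rule | Argument of Shimada et al. | This paper | Tightness of the theorem |
|---|---|---|---|
| $\mathrm{Beta}(2,1)$ | $0.816$ | at most $0.690$ | within $0.4\%$ |
| $\mathrm{Beta}(3,2)$ | $0.775$ | at most $0.621$ | within $0.4\%$ |
| $\lambda=1/2$ | $0.707$ | $0.5$ | exact |
| $k$ equal weights | $1/\sqrt k$ | $\sqrt{\pi/2}\,/k$ | exact as $k\to\infty$ |

**Remarks.** The DIP class depends on the sample. The textbook generalization bound for a fixed class therefore cannot be combined directly with (1) or with our theorems; see Foster et al. (2019) on such classes. The complexity does control the gap when partners are drawn from the training and test inputs together, which requires no test labels. For large $k$, this distinction changes the order of the gap.

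**Proposition 1.** *(a) Let $n$ be even, build $\mathcal F$ from all $n$ inputs, and split the examples uniformly into a training half and a test half. The average losses on the two halves satisfy*

$$\mathbb E\sup_{f\in\mathcal F}\big(L_{\rm test}(f)-L_{\rm train}(f)\big)\le\frac2{1-n^{-1/2}}\,\widehat{\mathfrak R}_n(\ell\circ\mathcal F).$$

*The same holds for $\mathcal F_k$.*

*(b) Let $k\ge2$ and $n\ge k^2$, and build $\mathcal F_k$ with equal weights from $n$ i.i.d. training inputs only. There are a distribution on a unit sphere and a class with $C_{\mathcal H}=1$ and $0\le h\le n^{-1/2}$ with the following property. For $\ell(t,y)=-t$, some $f\in\mathcal F_k$ always has generalization gap at least $1/(4\sqrt{kn})$, although $\mathbb E\,\widehat{\mathfrak R}_n(\ell\circ\mathcal F_k)=O(1/(k\sqrt n))$.*

The proof is in Appendix E.

## 4 Conclusion

Mixing reduces the complexity of a DIP class both by shortening inputs and by making samples share them. Counting both effects gives a bound that no argument under the assumptions of Shimada et al. can improve asymptotically by more than $0.4\%$. For $k$ samples, it gives the optimal order $1/k$. We have not removed the factor $1.004$ for general asymmetric priors, and particular architectures may admit smaller bounds.

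## A Proof of Theorem 1

We use two known results.

**Lemma 1 (Talagrand's contraction lemma; Mohri et al., 2018).** *If the functions $\Phi_t$ are $\rho$-Lipschitz and $A\subset\mathbb R^m$, then $\mathbb E\sup_{a\in A}\sum_t\sigma_t\Phi_t(a_t)\le\rho\,\mathbb E\sup_{a\in A}\sum_t\sigma_ta_t$.*

**Lemma 2 (mean central limit theorem; Goldstein, 2010).** *For a unit vector $\omega$, the 1-Wasserstein distance between $\sum_t\omega_t\sigma_t$ and a standard normal variable is at most $\sum_t|\omega_t|^3\le\max_t|\omega_t|$.*

**Step 1: reduction to one value of $\lambda$.** By Lemma 1, it suffices to bound $\widehat{\mathfrak R}_n(\mathcal F)$. Choose any $h_\epsilon\in\mathcal H$ for each $\epsilon\in\{\pm1\}^n$. Fix $\lambda$ and put

$$T=\mathbb E_\epsilon\frac1{n^2}\sum_{i,j}\big(r\epsilon_i+(1-r)\epsilon_j\big)h_\epsilon(z_{ij}).$$

Replace $h_\epsilon$ by $(h_\epsilon-h_{-\epsilon})/2$. This preserves $T$, and the new family still satisfies $(\mathrm H_m)$ for $m\le n$. It also satisfies $|h_\epsilon(z)|\le C_{\mathcal H}\|z\|$ and $|n^{-2}\sum_{i,j}h_\epsilon(z_{ij})|\le\Delta$.

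If $C_{\mathcal H}s=0$, then $T=0$. Otherwise, rescale the functions so that $C_{\mathcal H}s=1$. We will prove

$$\sqrt n\,T\le\theta+(1-\theta)\sqrt{2/\pi}\,\Delta+O(n^{-1/3}), \tag{5}$$

where all implicit constants are absolute. Since $\theta\ge1/\sqrt2$, the error can be written multiplicatively. The functions $\theta,s,\Delta$ are invariant under $\lambda\mapsto1-\lambda$, so integration against $\nu$ and $p$ gives the same result. Hence (2) and (5) prove the theorem. As $|T|\le1$, we may assume that $n$ is large.

The mean of $\|z_{ii}\|^2$ lies in $[s^2,2s^2]$. Therefore the mean of $\|z_{ij}\|^2$ over $i\ne j$ is at most $s^2$. Also, averaging only over $i\neq j$ changes $T$ and the mean of $h_\epsilon$ by $O(1/n)$.

**Step 2: symmetrization.** For a uniform permutation $\pi$ and $i\ne j$, consider

$$\mathbb E_\pi\,h_{\epsilon\circ\pi^{-1}}(z_{\pi(i)\pi(j)}).$$

This depends only on $u=\sum_l\epsilon_l$, $\epsilon_i$ and $\epsilon_j$, so we denote it by $\phi_u(\epsilon_i,\epsilon_j)$. It is the conditional mean of $h_\epsilon(z_{ij})$ given these three numbers, when $\epsilon$ and the pair $i\neq j$ are uniform. We have $|\phi_u|\le1$.

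Take any $m\le n$ pairs $(i_t,j_t)$ with $i_t\ne j_t$. Applying $(\mathrm H_m)$ for each $\pi$, and then Jensen's inequality, gives

$$\mathbb E_\sigma\max_\epsilon\sum_{t=1}^m\sigma_t\,\phi_{\sum_l\epsilon_l}(\epsilon_{i_t},\epsilon_{j_t})\le\sqrt m. \tag{6}$$

For an attainable sum $u$ with $|u|\le n/2$, expand

$$\phi_u(e,e')=c_u+a_ue+b_ue'+d_uee'.$$

Take $m=\lfloor n/8\rfloor$ disjoint pairs. Any signs on their endpoints extend to a vector with sum $u$. We can therefore maximize $\phi_u$ on the pairs with $\sigma_t=1$ and minimize it on the others. Then (6) gives $\max\phi_u-\min\phi_u\le2/\sqrt m$. Together with the bound on the mean of $h_\epsilon$, this yields

$$|a_u|,|b_u|,|d_u|=O(n^{-1/2}),\qquad|c_u|\le\min\{1,\ \Delta+O(n^{-1/2})\}. \tag{7}$$

Let $U=\sum_l\epsilon_l$ when this sum has absolute value at most $n/2$. Otherwise, let $U\in\{0,1\}$ have the parity of $n$. The second case has probability at most $4/n$. Define

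$$\gamma=\mathbb E[c_UU]/\sqrt n,\qquad\bar a=\sqrt n\,\mathbb Ea_U,\qquad\bar b=\sqrt n\,\mathbb Eb_U.$$

For $|u|\le n/2$, the mean of $\epsilon_i\phi_u(\epsilon_i,\epsilon_j)$ over $i\ne j$ is

$$\frac un(c_u+d_u)+a_u+\frac{u^2-n}{n(n-1)}\,b_u.$$

For $\epsilon_j\phi_u(\epsilon_i,\epsilon_j)$, the same formula holds with $a_u$ and $b_u$ exchanged. By (7) and Lemma 2,

$$\sqrt n\,T=\gamma+r\bar a+(1-r)\bar b+O(n^{-1/2}),\qquad\gamma\le\min\{1,\ \sqrt{2/\pi}\,\Delta+O(n^{-1/2})\}. \tag{8}$$

**Step 3: testing on stars.** Fix an odd $D\le n^{1/3}$. Form $N=\lfloor n/(D+1)\rfloor$ disjoint stars on the indices, each with one center and $D$ leaves. We apply (6) to the $m=ND$ pairs (leaf, center). Note that $m/n=D/(D+1)+O(n^{-2/3})$.

Let $\Sigma=\sum_t\sigma_t$, and let $\Sigma_q$ be the sum of the signs in star $q$. Define $\epsilon'\in\{\pm1\}^n$ as follows, with $\operatorname{sgn}0=1$:

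- the leaf of pair $t$ receives $\operatorname{sgn}(\bar a)\,\sigma_t$;
- the center of star $q$ receives $\operatorname{sgn}(\bar b)\operatorname{sgn}(\Sigma_q)$;
- the at most $D$ unused indices receive $1$.

The truncation defining $U$ changes the sum by $O(1)$ in $L^1$. By Lemma 2, we can therefore couple a copy of $U$ with $\sigma$ so that

$$\mathbb E\big|U/\sqrt n-\Sigma/\sqrt m\big|=O(n^{-1/2}). \tag{9}$$

Turn $\epsilon'$ into a vector with sum $U$ by flipping $J=|U-\sum_l\epsilon'_l|/2$ coordinates. We have $\mathbb EJ^2=O(n)$. There are at least $(m-|\Sigma|)/2$ leaves of each sign. By Markov's inequality for second moments, all flips can be made at leaves except on an event of probability $O(1/n)$. On that event, use arbitrary coordinates of the required sign.

The expected number of affected pairs is $O(\sqrt n)$. By (7), each affected value of $\phi_U$ changes by $O(n^{-1/2})$. Using the modified vector in (6) gives

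$$\sqrt m+O(1)\ge\mathbb E\sum_t\sigma_t\phi_U(\epsilon'_{i_t},\epsilon'_{j_t}).$$

The sum on the right equals

$$c_U\Sigma+\operatorname{sgn}(\bar a)\,a_Um+\operatorname{sgn}(\bar b)\,b_U\sum_q|\Sigma_q|+\operatorname{sgn}(\bar a)\operatorname{sgn}(\bar b)\,d_UD\sum_q\operatorname{sgn}\Sigma_q.$$

By (9), the first term has mean $\sqrt m\,\gamma+O(1)$. The second has mean $m|\bar a|/\sqrt n$. The variable $\sum_q|\Sigma_q|$ has mean $m\mu_D$ and variance at most $m$, so by (7) the third term has mean $m\mu_D|\bar b|/\sqrt n+O(1)$. The fourth has expected absolute value $O(D\sqrt{N/n})=O(\sqrt D)$.

Dividing by $\sqrt m$ and rearranging, we obtain an absolute constant $K'>0$ such that

$$|\bar a|+\mu_D|\bar b|\le\sqrt{1+1/D}\,\big(1-\gamma+K'n^{-1/3}\big). \tag{10}$$

**Step 4: conclusion.** The numbers $\mu_D$ decrease, and the largest odd $D\le n^{1/3}$ has $\sqrt{1+1/D}=1+O(n^{-1/3})$. After increasing $K'$, inequality (10) therefore holds for every odd $D$. Using the pairs (center, leaf) gives the same inequality with $\bar a$ and $\bar b$ exchanged.

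Thus $(\bar a,\bar b)\in(1-\gamma+K'n^{-1/3})\,\mathcal K$. By (8) and the definition of $\theta$,

$$\sqrt n\,T\le\gamma+\theta(1-\gamma)+O(n^{-1/3})=\theta+(1-\theta)\gamma+O(n^{-1/3}).$$

The bound on $\gamma$ in (8) proves (5). ∎

## B Proof of Theorem 2

The set of prediction vectors in $\mathbb R^n$ is separable, so by monotone convergence we may assume that $\mathcal H$ is finite. Repeat each point $N$ times in $(\mathrm H_{mN})$, divide by $\sqrt N$, and let $N\to\infty$. By Lemma 2, $(\mathrm H_m)$ also holds with standard normal variables in place of signs.

Let $g_1,\dots,g_n$ be independent standard normal variables. By exchangeability,

$$\frac1n\sum_ig_if_h(x_i)=\mathbb E_w\mathbb E_I\Big[\Big(\sum_lw_lg_{I_l}\Big)h(z_I)\Big]. \tag{11}$$

Fix $w$. For a function $\phi$ of $I$, write $\bar\phi=\mathbb E_I\phi$ and $\phi_l(i)=\mathbb E[\phi\mid I_l=i]-\bar\phi$. Put

$$X(\phi)=\sqrt n\,\mathbb E_I\Big[\Big(\sum_lw_lg_{I_l}\Big)\phi(I)\Big]=\frac1{\sqrt n}\sum_ig_i\Big(\bar\phi+\sum_lw_l\phi_l(i)\Big).$$

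The variables $\phi_l(I_l)$ are projections of $\phi-\bar\phi$ onto mutually orthogonal subspaces. The Cauchy–Schwarz and Bessel inequalities give

$$\mathbb EX(\phi)^2\le\bar\phi^2+\|w\|^2\sum_l\mathbb E\,\phi_l(I_l)^2\le\bar\phi^2+\|w\|^2\operatorname{Var}\phi. \tag{12}$$

This projection estimate is the one behind the maximal correlation of sums (Dembo et al., 2001).

Let $W(\phi)=n^{-k/2}\sum_Ig'_I\phi(I)$, with independent standard normal variables $g'_I$. Define

$$X'(\phi)=W\big(\bar\phi+\|w\|(\phi-\bar\phi)\big)=\|w\|\,W(\phi)+(1-\|w\|)\,W(1)\,\bar\phi.$$

Its variance is the right-hand side of (12). Both processes are linear in $\phi$, so every increment of $X'$ has variance at least that of the corresponding increment of $X$. The Sudakov–Fernique inequality (Vershynin, 2018) states that, for centered Gaussian processes, this implies $\mathbb E\sup X\le\mathbb E\sup X'$.

Take $\phi_h(I)=h(z_I)$. The Gaussian form of $(\mathrm H_{n^k})$ gives $\mathbb E\sup_hW(\phi_h)\le C_{\mathcal H}s$. Since $W(1)$ is standard normal, $\mathbb E\sup_hW(1)\bar\phi_h=\sqrt{2/\pi}\,\Delta$. Hence

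$$\mathbb E\sup_hX(\phi_h)\le\|w\|\,C_{\mathcal H}s+(1-\|w\|)\sqrt{2/\pi}\,\Delta.$$

Averaging over $w$ in (11) proves the Gaussian bound.

Finally, write $g_i=\epsilon_i|g_i|$. Jensen's inequality in the variables $|g_i|$ gives $\widehat{\mathfrak R}_n\le\sqrt{\pi/2}\,\widehat{\mathfrak G}_n$, and Lemma 1 handles the loss. ∎

## C Proof of Theorem 3

### C.1 An Inequality for Boolean Functions

Define $Y(0)=0$ and

$$Y(q)=\frac{\Gamma\big(\frac1{2q}\big)}{\sqrt\pi\,\Gamma\big(\frac1{2q}+\frac12\big)},\qquad0<q\le1.$$

The recursion for $\mu_D$ shows that $Y(1/D)=\mu_D$ for odd $D$. The beta integral gives

$$\int_0^\infty(\cosh\xi)^{-1-1/q}\,d\xi=\frac q{Y(q)}. \tag{13}$$

Put $x=1/(2q)$, and let $(x)_j$ denote the rising factorial. Gauss's formula ${}_2F_1(-\frac12,-\frac12;x;1)=\Gamma(x)\Gamma(x+1)/\Gamma(x+\frac12)^2$ gives

$$G(q):=\frac{Y(q)^2}q=\frac2\pi\sum_{j\ge0}\frac{((-1/2)_j)^2}{j!\,(x)_j}.$$

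For $j\ge1$, the term $1/(x)_j$ increases with $q$. It is also convex in $q$, because it equals $2q\,\psi(1/(2q))$ for the convex function $\psi(x)=\prod_{i=1}^{j-1}(x+i)^{-1}$.

Thus $G$ is increasing and convex, with $G\ge2/\pi$, $G(1/3)=3/4$ and $G(1)=1$. In particular, $Y$ is an increasing bijection of $[0,1]$. Let $V=Y^{-1}$. Then

$$V(u)/u^2=1/G(V(u))\ \text{ is nonincreasing and at least }1. \tag{14}$$

**Lemma 3.** *Let $g:\{\pm1\}^m\to\{\pm1\}$ be odd and nondecreasing in each coordinate, and let $u_t=\mathbb E[\sigma_tg(\sigma)]$. Then $\sum_tV(u_t)\le1$.*

Every odd majority attains equality. For earlier bounds on $\sum_tu_t^2$ when all $u_t$ are small, see König et al. (1999) and Yu (2026). The corresponding inequality for the piecewise linear interpolation of the points $(\mu_D,1/D)$ is conjectured in *Thirty Conjectures in Boolean Function Analysis* (2026). We neither prove nor use that conjecture. The difference between the two interpolations is the source of our factor $1.004$.

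*Proof.* Let $A_t$ be the set of values of the other coordinates at which changing $\sigma_t$ changes $g$. Monotonicity gives $\mathbb P(A_t)=u_t$, and oddness gives $A_t=-A_t$. Discard the coordinates with $u_t=0$, since $g$ does not depend on them.

Take a positive probability vector $(q_t)$. For $\tau\ge0$, define $\xi_t(\tau)\ge0$ by $\cosh\xi_t=e^{q_t\tau}$. Let $\mathbb P_\tau$ be the product measure with means $\tanh\xi_t$. Since $A_t=-A_t$ and $\prod_l\cosh\xi_l=e^\tau$,

$$\mathbb P_\tau(A_t)=\frac{\mathbb E\big[\mathbf 1_{A_t}\cosh\big(\sum_{l\ne t}\xi_l\sigma_l\big)\big]}{\prod_{l\ne t}\cosh\xi_l}\ge u_t(\cosh\xi_t)^{1-1/q_t}.$$

The expectation of $g$ is multilinear in the coordinate means, and its $t$-th partial derivative is $\mathbb P_\tau(A_t)$. This is the Margulis–Russo formula. Since $\mathbb E_0g=0$ and $\mathbb E_\tau g\le1$, integration and (13) give

$$1\ge\sum_t\int_0^\infty\mathbb P_\tau(A_t)\,\frac{\xi_t'(\tau)}{\cosh^2\xi_t}\,d\tau\ge\sum_tq_t\,\frac{u_t}{Y(q_t)}.$$

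Suppose that $Z=\sum_tV(u_t)>1$, and choose $q_t=V(u_t)/Z$. Then $Y(q_t)<u_t$ for every $t$, so the right-hand side exceeds $1$. This is a contradiction. ∎

**Lemma 4.** *If $(a,b)\in\mathcal K$, $a,b\ge0$ and $u,u'\in[0,1]$, then*

$$au+bu'\le\kappa\sqrt{V(u)+V(u')}$$

*with $\kappa=1.004$. If $a^2+b^2\le1$, we may take $\kappa=1$.*

*Proof.* The last claim follows from (14) and the Cauchy–Schwarz inequality. For the first, assume by symmetry that $0<u'\le u$; the remaining cases follow by continuity. By (14), $u^2(1+V(u'/u))\le V(u)+V(u')$. It therefore suffices to prove

$$a+bu\le1.004\,\chi(u)\quad\text{on }(0,1],\qquad\chi=\sqrt{1+V}.$$

By the definition of $\mathcal K$, we have $a+bu\le\chi(u)$ at every $u=\mu_D$.

*Case $u\le1/2$.* The function $qG(q)$ is convex, with derivative at least $2/\pi$. Its inverse $\tilde V$ is concave, with derivative at most $\pi/2$. Since $V(u)=\tilde V(u^2)$, we get $V''\le\pi$ and $\chi''\le V''/(2\chi)\le\pi/2$.

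Each interval $[\mu_{D+2},\mu_D]$ with $D\ge3$ has length at most $1/8$. On it, the chord of $\chi$ exceeds $\chi$ by at most $\frac18\cdot\frac\pi2\cdot\frac1{64}<0.004$. The line $a+bu$ lies below this chord, and $\chi\ge1$.

*Case $u\ge1/2$.* Convexity gives $G(q)\le(5+3q)/8$ on $[1/3,1]$. With $q=\chi^2-1$, this becomes

$$u^2\le P(\chi):=(\chi^2-1)(3\chi^2+2)/8.$$

Write $\chi=(1-t)\,2/\sqrt3+t\sqrt2$ with $t\in[0,1]$, and put $R(t)=P(\chi)-(1+t)^2/4$. Then $R(0)=R(1)=0$ and $R'''>0$. The divided difference $R(t)/(t(t-1))$ is therefore increasing, so $R(t)\le R'(0)\,t(1-t)$. Here

$$R'(0)=\frac7{2\sqrt3}\Big(\sqrt2-\frac2{\sqrt3}\Big)-\frac12<0.025.$$

Since $t(1-t)/(1+t)\le3-2\sqrt2$, we obtain

$$u\le\frac{1+t}2+\frac{0.025\,t(1-t)}{1+t}\le\frac{1+t}2+0.0043.$$

Using $b\le1$, the constraints for $D=3$ and $D=1$, and $\chi\ge2/\sqrt3$, we conclude that

$$a+bu\le(1-t)(a+b/2)+t(a+b)+0.0043\le\chi+0.0043\le1.004\,\chi.\qquad∎$$

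### C.2 The Extremal Class

Let $(a(\lambda),b(\lambda))$ be the midpoint of the set of maximizers defining $\theta(\lambda)$. By the symmetries of $\mathcal K$, both coordinates are nonnegative and $a(1-\lambda)=b(\lambda)$. If $r\in\{0,\frac12,1\}$, this point lies on the unit circle. Take $\kappa=1$ when $r$ takes only these values, after modifying it on a null set if necessary. Otherwise take $\kappa=1.004$.

Put $\gamma=\sqrt{2/\pi}\,\beta$. For $\tau\in\{\pm1\}$ and $\epsilon\in\{\pm1\}^n$, define

$$h_{\tau,\epsilon}(z_{ij}^\lambda)=\|z_{ij}^\lambda\|\Big(\tau\beta+\frac{1-\gamma}{\kappa\sqrt n}\big(a(\lambda)\epsilon_i+b(\lambda)\epsilon_j\big)\Big),\qquad i\ne j,\quad0<\lambda<1,$$

and set $h_{\tau,\epsilon}=0$ elsewhere. The points (4) are affinely independent, so the only ambiguity is $(i,j,\lambda)\leftrightarrow(j,i,1-\lambda)$. The formula respects it.

For $i\ne j$,

$$\|z_{ij}^\lambda\|^2=\|\bar x\|^2+v^2\,\frac{n(\lambda^2+(1-\lambda)^2)-1}{n-1}.$$

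These norms equal $(1+o(1))s(\lambda)$ uniformly in $\lambda$. For $n\ge3$, they are within a factor $2$ of each other.

**The assumption.** In checking $(\mathrm H_m)$, we may drop the points at which every function vanishes. Write the remaining points as $z_t=z_{i_tj_t}^{\lambda_t}$, and put $\omega_t=\|z_t\|$, $a_t=a(\lambda_t)$ and $b_t=b(\lambda_t)$. Define

$$L_i=\sum_{t:\,i_t=i}\sigma_t\omega_ta_t+\sum_{t:\,j_t=i}\sigma_t\omega_tb_t.$$

Then

$$\mathbb E\max_{\tau,\epsilon}\sum_t\sigma_th_{\tau,\epsilon}(z_t)=\beta\,\mathbb E\Big|\sum_t\sigma_t\omega_t\Big|+\frac{1-\gamma}{\kappa\sqrt n}\sum_i\mathbb E|L_i|. \tag{15}$$

For sufficiently small $\delta>0$, the function $g_i=\operatorname{sgn}(L_i+\delta\sigma_1)$ is odd and monotone, and $g_iL_i=|L_i|$. Put $u_t=\mathbb E[\sigma_tg_{i_t}]$ and $u'_t=\mathbb E[\sigma_tg_{j_t}]$. Since $i_t\neq j_t$, summing Lemma 3 over $i$ gives $\sum_t(V(u_t)+V(u_t'))\le n$. By Lemma 4 and the Cauchy–Schwarz inequality,

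$$\sum_i\mathbb E|L_i|=\sum_t\omega_t(a_tu_t+b_tu'_t)\le\kappa\sqrt n\,\|\omega\|.$$

If $m\ge\sqrt n$, the second term of (15) is therefore at most $(1-\gamma)\|\omega\|$. By Lemma 2, the first is at most $(\gamma+2n^{-1/4})\|\omega\|$.

If $m<\sqrt n$, the first term is at most $\|\omega\|$. The second is at most $2\sum_t\omega_t/\sqrt n\le2n^{-1/4}\|\omega\|$.

In both cases, (15) is at most $(1+2n^{-1/4})\|\omega\|$. Multiply the class by $C_{\mathcal H}/(1+2n^{-1/4})$. It now satisfies $(\mathrm H_m)$ for every $m$, and $\Delta=(\beta+o(1))C_{\mathcal H}s$ uniformly in $\lambda$.

**The complexity.** In (2), choose $h_{\tau,\epsilon}$ with $\tau=\operatorname{sgn}\sum_i\epsilon_i$. Since $\mathbb E[\tau\epsilon_i]=(1+o(1))\sqrt{2/(\pi n)}$,

$$\widehat{\mathfrak R}_n(\mathcal F)\ge(1-o(1))\,\frac{C_{\mathcal H}}{\sqrt n}\,\mathbb E\Big[s\Big(\gamma+\frac{(1-\gamma)\theta}\kappa\Big)\Big]\ge(1-o(1))\,\frac B\kappa.\qquad∎$$

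## D Proof of Theorem 4

**(a)** Take $h(z)=\langle u,z\rangle$ with $\|u\|\le C_{\mathcal H}$. Then $f_h(x)=C_w\langle u,x\rangle$, $\Delta=0$ and $B_k=C_wC_{\mathcal H}v/\sqrt n$. On (4),

$$\widehat{\mathfrak G}_n(\mathcal F_k)=\frac{C_wC_{\mathcal H}}n\,\mathbb E\Big\|\sum_ig_ix_i\Big\|=(1+o(1))B_k.$$

**(b)** Take equal weights, so that $\|w\|=k^{-1/2}$. For a set $J$ of $k$ distinct indices, put $z_J=\frac1k\sum_{i\in J}x_i$. These points have a common norm $\omega$, and $\omega/s\to1$ as $n\to\infty$.

Let $\operatorname{clip}$ truncate to $[-k^{1/4},k^{1/4}]$. Define

$$h_\epsilon(z_J)=\frac\omega{\sqrt n}\operatorname{clip}\Big(k^{-1/2}\sum_{i\in J}\epsilon_i\Big),$$

and set $h_\epsilon=0$ elsewhere.

Given $J_1,\dots,J_m$, let $d_i$ count the sets containing $i$, so that $\sum_id_i=km$. Lemmas 1 and 2 give

$$\frac{\sqrt n}\omega\,\mathbb E\max_\epsilon\sum_t\sigma_th_\epsilon(z_{J_t})\le k^{-1/2}\sum_i\big(\sqrt{2d_i/\pi}+1\big)\le\sqrt{2nm/\pi}+n/\sqrt k.$$

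The left-hand side is also at most $k^{1/4}m$. Since $\min\{k^{1/4}m,\ n/\sqrt k\}\le k^{-1/8}\sqrt{nm}$, the class satisfies every $(\mathrm H_m)$ with $C_{\mathcal H}=\sqrt{2/\pi}+k^{-1/8}$. Its offset tends to zero as $n\to\infty$.

Use (11) with signs $\epsilon_i$ in place of $g_i$, and choose $h_\epsilon$. The indices $I_1,\dots,I_k$ are distinct with probability tending to one, and $h_\epsilon(z_I)=0$ otherwise. With $Z=k^{-1/2}\sum_{l\le k}\epsilon_l$, we get

$$\liminf_{n\to\infty}\frac{\widehat{\mathfrak R}_n(\mathcal F_k)}{B_k}\ge\frac{\mathbb E[Z\operatorname{clip}Z]}{\sqrt{2/\pi}+k^{-1/8}}.$$

As $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, the right-hand side tends to $\sqrt{\pi/2}$ when $k\to\infty$. ∎

## E Proof of Proposition 1

**(a)** We use the comparison between balanced and independent signs of Tolstikhin et al. (2015). Starting from $\epsilon$, flip a uniformly chosen set of $|\sum_i\epsilon_i|/2$ majority signs. The result $\eta$ is uniform among balanced sign vectors. By symmetry, $\mathbb E[\epsilon\mid\eta]=c\,\eta$, where

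$$c=1-\frac1n\,\mathbb E\Big|\sum_i\epsilon_i\Big|\ge1-n^{-1/2}.$$

The class does not depend on the split, and the gap for the split $\eta$ is $\frac2n\sum_i\eta_i\ell(f(x_i),y_i)$. Conditional Jensen's inequality proves the claim.

**(b)** Take the uniform distribution on the $2n$ unit vertices of a centered regular simplex. For each set $A$ of vertices, put

$$h_A(z)=c\,\|z\|\,\mathbf 1[z\in\operatorname{conv}A],\qquad c=(4n\ln2)^{-1/2}.$$

Massart's lemma (Mohri et al., 2018) bounds the expected maximum of $N$ Rademacher sums, with coefficient vectors of norm at most $R$, by $R\sqrt{2\ln N}$. There are $2^{2n}$ functions, so $(\mathrm H_m)$ holds with $C_{\mathcal H}=1$ for every $m$.

Let $A$ be the set of training inputs, and let $f=f_{h_A}$. By affine independence, $f=0$ at every vertex outside $A$. A mixture of at most $k$ vertices has squared norm at least $1/k-1/(2n)\ge3/(4k)$. Hence $f\ge c\sqrt{3/(4k)}$ on $A$.

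Each point of $A$ has population mass at most half of its empirical mass. The generalization gap of $f$ is therefore at least

$$\frac c2\sqrt{\frac3{4k}}\ge\frac1{4\sqrt{kn}}.$$

On the other hand, $\Delta\le c$, and the expectation of $s^2$ over the sample is at most $1/k+1/n$. Theorem 2 gives

$$\mathbb E\,\widehat{\mathfrak R}_n(\ell\circ\mathcal F_k)=O\Big(\frac1{k\sqrt n}+\frac1n\Big)=O\Big(\frac1{k\sqrt n}\Big).\qquad∎$$
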